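# Exact Dimension-Free Error Exponents for Hitting and Certifying Goldstein Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract** Tian and So showed that dimension-free computation of an $(\varepsilon,\delta)$-Goldstein stationary point of an $L$-Lipschitz function requires randomness when $\varepsilon$ and $\delta$ are small. We determine how reliable a randomized algorithm with an exact local oracle can be. Assume that $0<\varepsilon<L/\sqrt2$ and $0<\delta<\Delta/L$, where $\Delta$ bounds the initial gap. In the worst case over the dimension, the optimal probability that $T$ queries all miss the stationary points is $q^{T+o(T)}$, where $q$ is an explicit function of $\varepsilon/L$. For $\varepsilon\le L/2$, it is $q=(L-\varepsilon)/(L+\varepsilon)$. For algorithms that must never return a wrong point, the optimal probability of needing more than $T$ calls has a larger base, which we also determine. That base is exact as soon as the dimension grows faster than $\log T$. For general zero-respecting algorithms, both bases are exact already in the plane. A single algorithm attains both, and it reaches failure probability $\gamma$ with $O\big(\Delta L^2\delta^{-1}\varepsilon^{-3}+L\varepsilon^{-1}\log(1/\gamma)\big)$ calls.

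**Keywords** Goldstein stationarity · Randomized algorithms · Error exponents · Information-based complexity · Lower bounds

**Mathematics Subject Classification (2020)** 68Q25 · 68W20 · 90C56 · 90C60

## 1 Introduction

With exact gradients, the standard guarantees of smooth optimization hold with certainty. The dimension-free guarantees for general nonconvex nonsmooth problems come with a failure probability, even when the oracle has no noise. Confidence is therefore one of the parameters of their complexity.

Consider the problem
$$\min_{\boldsymbol x\in\mathbb R^d}f(\boldsymbol x),$$
where $f$ is $L$-Lipschitz and $f(\mathbf 0)-\inf f\le\Delta$. Following Goldstein [9], we seek a point at which some convex combination of subgradients taken within distance $\delta$ has norm at most $\varepsilon$. Such a point is called $(\varepsilon,\delta)$-Goldstein approximately stationary (GAS). The randomized method of Zhang et al. [19] finds one with probability $1-\gamma$ using
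$$O\left(\frac{\Delta L^2}{\delta\varepsilon^3}\log\frac{\Delta}{\gamma\varepsilon\delta}\right)\tag{1}$$
oracle calls. Tian and So [15] proved that no deterministic algorithm has a dimension-free bound, even with an oracle that reveals $f$ on a neighborhood of each query. They also proved that deterministic *general zero-respecting* algorithms have no finite bound in the plane, and that the GAS property cannot be tested deterministically in finite time.

These theorems leave the role of $\gamma$ open. One can fix the random seed and apply them, but the resulting function depends on the seed and may defeat only a null set of seeds. The same holds for the recent exponential deterministic lower bounds [8, 13]. Thus, these results do not exclude a dimension-free algorithm that succeeds with probability one. We ask for the quantitative form of the impossibility theorems in [15]: how small can the failure probability be after $T$ oracle calls?

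### 1.1 Our Results and Techniques

Since stationarity cannot be tested, there are two tasks to consider. An algorithm *hits* if one of its queries is GAS, which is the criterion in [15]. It *certifies* if it stops with a point that is guaranteed to be GAS, as the method in [19] does. For $\eta:=\varepsilon/L\in(0,1/\sqrt2)$, define
$$
p_{\rm hit}(\eta):=\begin{cases}\dfrac{2\eta}{1+\eta}&\text{if }\eta\le\frac12,\\[2mm]\dfrac1{2-2\eta^2}&\text{if }\eta\ge\frac12,\end{cases}
\qquad
p_{\rm cert}(\eta):=\frac{\eta}{\eta+\sqrt{1-\eta^2}}.\tag{2}
$$
Assume that $0<\varepsilon<L/\sqrt2$ and $0<\delta<\Delta/L$. Theorems 1 and 4 give the following.

> *In the worst case over the dimension, the optimal probability of failing to hit within $T$ calls is $(1-p_{\rm hit})^{T+o(T)}$.*

Under the same assumptions, Theorems 3 and 4 give the following.

> *If $d/\log T\to\infty$, the optimal probability of failing to certify within $T$ calls is $(1-p_{\rm cert})^{T+o(T)}$.*

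Neither exponent depends on $\delta$ or $\Delta$. As $\eta\to0$, we have $p_{\rm hit}\sim2\eta$ and $p_{\rm cert}\sim\eta$, so at high accuracy and very high confidence, certifying takes about twice as many calls as hitting. For general zero-respecting algorithms, both exponents are exact in every dimension $d\ge2$. The matching algorithm improves (1) to
$$O\left(\frac{\Delta L^2}{\delta\varepsilon^3}+\frac L\varepsilon\log\frac1\gamma\right).$$

The main difficulty is that a single function must resist a continuum of seeds, while the algorithm sees exact values and may process them discontinuously. For example, it may use bisection, or read the period of a sawtooth from the arithmetic of its values. Our main tool, Lemma 2, shows that no such strategy finds the sloped part of a staircase more reliably than independent sampling does. We randomize the heights of the stairs so that the sequence of answers has a density. We then compare densities at a *fixed* sequence of answers while the stairs shrink, which requires no continuity of the algorithm.

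For hitting, the staircase is used to alternate between two gradients, only one of which reveals a hidden descent direction. The best choice of these gradients gives $p_{\rm hit}$. For certifying, the hidden direction need not be present at all. It suffices that the algorithm cannot exclude it, and this gives $p_{\rm cert}$.

### 1.2 Related Work

*Deterministic Lower Bounds.* The closest work is [15]. Jordan et al. [10] independently obtained a linear lower bound in $d$ for first-order oracles. Kornowski [13] and Ding and Yuan [8] improved the dependence on $d$ to exponential. Our Lemma 5 uses the support-function extension of [13, Section 4], and adds a measure-theoretic argument that makes it apply to randomized algorithms.

*Randomized Complexity.* The works [7, 16] implement the method of [19] with standard gradient oracles, and Cutkosky et al. [5] obtain the rate $O(\delta^{-1}\varepsilon^{-3})$ in expectation with stochastic gradients. Kornowski [12] proves a matching lower bound for zero-respecting first-order algorithms in a parameter range recalled in Section 3.2. That bound does not grow as $\gamma\to0$, and we know of no earlier one for this problem with an exact oracle that does. Kong and Lewis [11, Section 3] observe that a uniform sample in the line search succeeds with probability at least of order $\varepsilon/L$.

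*Dependence on the Confidence.* Optimal confidence has been studied for Monte Carlo integration [14], and failure exponents for subgradient methods with noisy oracles [17]. Hiding a random direction and penalizing distant queries are standard devices [3, 18]. Functions whose gradient alternates between two values are known as laminates in the calculus of variations [1].

*Notation.* We write $[T]:=\{1,\dots,T\}$ and $z_+:=\max\{z,0\}$. The norm is Euclidean, $\mathbb B_r(\boldsymbol x)$ is a closed ball, $\mathbb B:=\mathbb B_1(\mathbf 0)$, and $[\boldsymbol x,\boldsymbol y]$ is a segment. The coordinate vectors are $\boldsymbol e_j$. A piecewise linear function has finitely many pieces on each bounded set.

*Organization.* Section 2 fixes the model. Section 3 states and discusses the results, Section 4 proves them, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Generalized Differentiation and Approximate Stationarity

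**Definition 1 (Subdifferentials)** For a Lipschitz function $f$, the Clarke subdifferential $\partial f(\boldsymbol x)$ is the convex hull of all limits of gradients along sequences tending to $\boldsymbol x$. The Goldstein subdifferential is $\partial_\delta f(\boldsymbol x):=\operatorname{conv}\bigcup_{\boldsymbol y\in\mathbb B_\delta(\boldsymbol x)}\partial f(\boldsymbol y)$.

**Definition 2 (GAS)** A point $\boldsymbol x$ is $(\varepsilon,\delta)$-GAS for $f$ if $\operatorname{dist}(\mathbf 0,\partial_\delta f(\boldsymbol x))\le\varepsilon$.

**Fact 1 (cf. [4, 9])** *Let $f$ be $L$-Lipschitz.*

- *The sets $\partial f(\boldsymbol x)$ and $\partial_\delta f(\boldsymbol x)$ are nonempty compact convex subsets of $L\mathbb B$.*
- *A point $\boldsymbol x$ fails to be $(\varepsilon,\delta)$-GAS if and only if some unit vector $\boldsymbol v$ satisfies $\langle\boldsymbol g,\boldsymbol v\rangle>\varepsilon$ for all $\boldsymbol g\in\partial_\delta f(\boldsymbol x)$.*
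- *For all $\boldsymbol x$ and $\boldsymbol u$,*
$$f(\boldsymbol x)-f(\boldsymbol x-\delta\boldsymbol u)\ge\delta\int_0^1\min_{\boldsymbol g\in\partial f(\boldsymbol x-s\delta\boldsymbol u)}\langle\boldsymbol g,\boldsymbol u\rangle\,ds.\tag{3}$$

### 2.2 Settings

*Local Oracle.* As in [15], a query at $\boldsymbol x$ returns the germ of $f$ at $\boldsymbol x$, that is, $f$ on a neighborhood of undisclosed size. The germ determines $f(\boldsymbol x)$, $\partial f(\boldsymbol x)$, and all derivatives that exist at $\boldsymbol x$.

*Algorithm Class.* A randomized algorithm knows $d,L,\Delta,\varepsilon,\delta$ and draws a seed $\omega$ from an arbitrary probability space. It starts at $\boldsymbol x^{(1)}=\mathbf 0$. Each later query is a function of $\omega$ and the earlier answers, with the usual joint measurability. We use two properties.

- A coordinate is *idle* at $\boldsymbol x$ if $f$ does not depend on it in some ball around $\boldsymbol x$. An algorithm is *general zero-respecting* if, on every $f$ and almost surely, $x_j^{(t)}=0$ whenever coordinate $j$ is idle at all earlier queries. This is the randomized version of the class in [15].
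- An algorithm is *certifying* if it may stop and return one of its queries, and on every function in the class below it returns a non-GAS point with probability zero.

An algorithm that has stopped is regarded as repeating its last query.

*Function Class.* We let
$$\mathcal F_d:=\{f:\mathbb R^d\to\mathbb R:\ f\text{ is }L\text{-Lipschitz},\ f(\mathbf 0)-\inf f\le\Delta\}.$$
For an algorithm $A$ run on $f\in\mathcal F_d$, the two failure probabilities are
$$
\begin{aligned}
P^{\rm hit}_T(A,f)&:=\Pr\big[\text{none of }\boldsymbol x^{(1)},\dots,\boldsymbol x^{(T)}\text{ is }(\varepsilon,\delta)\text{-GAS}\big],\\
P^{\rm cert}_T(A,f)&:=\Pr\big[A\text{ does not stop within }T\text{ oracle calls}\big].
\end{aligned}
$$
Their dimension-free minimax values are
$$P_T^\star:=\sup_d\ \inf_A\ \sup_{f\in\mathcal F_d}P_T^\star(A,f),\qquad\star\in\{{\rm hit},{\rm cert}\},$$
where $A$ ranges over certifying algorithms when $\star={\rm cert}$.

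## 3 Error Exponents of Randomized Algorithms

### 3.1 Main Results

Throughout this section, $p_{\rm hit}$ and $p_{\rm cert}$ are evaluated at $\eta=\varepsilon/L$. We begin with hitting.

**Theorem 1 (Randomized)** *Let $0<\varepsilon<L/\sqrt2$, $0\le\delta<\Delta/L$, and $p\in(p_{\rm hit},1)$. There is a constant $K=K(\eta,p)$ such that for all $T\ge1$ and $d\ge KT$, every randomized algorithm $A$ admits an $f\in\mathcal F_d$ with*
$$P^{\rm hit}_T(A,f)\ge(1-p)^T.$$

**Theorem 2 (Randomized general zero-respecting)** *Let $\varepsilon,\delta,p$ be as in Theorem 1. For all $T\ge1$ and $d\ge2$, every general zero-respecting algorithm $A$ admits a piecewise linear $f\in\mathcal F_d$ with $P^{\rm hit}_T(A,f)\ge(1-p)^T$.*

For certifying, the failure probability is larger and a logarithmic dimension suffices.

**Theorem 3 (Certifying)** *Let $0<\varepsilon<L/\sqrt2$, $0\le\delta<\Delta/L$, and $p\in(p_{\rm cert},1)$. There is a constant $K=K(\eta,p)$ such that for all $T\ge1$ and $d\ge2+K\ln T$, every certifying algorithm $A$ admits an $f\in\mathcal F_d$ with*
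$$P^{\rm cert}_T(A,f)\ge(1-p)^T.$$
*The function $f$ is piecewise linear and depends on one coordinate. If $A$ is also general zero-respecting, then $d\ge2$ suffices.*

One algorithm matches all three bounds.

**Theorem 4 (Upper bound)** *Let $0<\varepsilon<L/\sqrt2$, $\delta>0$, and $0<\tau\le1/4$. Put*
$$N:=\frac{17L^2}{\tau^2\varepsilon^2}\left(1+\frac{\Delta}{\tau\varepsilon\delta}\right).$$
*There is a certifying, general zero-respecting algorithm $A_\tau$, using only $f$ and $\partial f$ at its queries, such that for all $d$, $f\in\mathcal F_d$, and $T\ge N$,*
$$P_T^\star(A_\tau,f)\le\big(1-(1-3\tau)p_\star\big)^{T-N},\qquad\star\in\{{\rm hit},{\rm cert}\}.$$

Let $p\downarrow p_\star$ in the lower bounds, and take $\tau=T^{-1/4}$ in Theorem 4, so that $N=O(T^{3/4})$. This gives the exponents.

**Corollary 1 (Exact exponents)** *Fix $L,\Delta$, $0<\varepsilon<L/\sqrt2$, and $0<\delta<\Delta/L$. For $\star\in\{{\rm hit},{\rm cert}\}$,*
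$$P_T^\star\ge(1-p_\star)^T\ \text{ for every }T,\qquad\lim_{T\to\infty}(P_T^\star)^{1/T}=1-p_\star.$$
*The same holds for general zero-respecting algorithms in any fixed dimension $d\ge2$. For certifying, the limit also holds along any sequence of dimensions with $d/\ln T\to\infty$.*

The proof of Theorem 3 also shows that hitting with probability one takes exponentially many calls.

**Proposition 1 (Almost sure hitting)** *Let $0<\varepsilon<L/\sqrt2$ and $0\le\delta<\Delta/L$. There is a constant $K=K(\eta)$ such that for $d\ge2+K\ln T$, every randomized algorithm $A$ admits an $f\in\mathcal F_d$ with $P_T^{\rm hit}(A,f)>0$.*

**Remark 1** *The lower bounds fail for $\eta>1/\sqrt2$. If $\boldsymbol x$ is not GAS, decomposing along the vector $\boldsymbol v$ of Fact 1 gives $\langle\boldsymbol g',\boldsymbol g/\|\boldsymbol g\|\rangle\ge(2\eta^2-1)L$ for all $\boldsymbol g,\boldsymbol g'\in\partial_\delta f(\boldsymbol x)$. By (3), a normalized subgradient step of length $\delta$ either decreases $f$ by $(2\eta^2-1)L\delta$ or certifies $\boldsymbol x$. A deterministic dimension-free method at coarse accuracy also appears in [8].*

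**Remark 2** *The logarithmic dimension in Theorem 3 is optimal in order for fixed $L,\Delta,\varepsilon,\delta$. Poll the points $\boldsymbol x-\delta\boldsymbol u$, with $\boldsymbol u$ in an $\eta/2$-net of the unit sphere. By Fact 1, this either decreases $f$ by $\varepsilon\delta/2$ or certifies $\boldsymbol x$. Hence $e^{O(d)}$ calls certify without any failure; see also [8].*

### 3.2 Discussion

*On Lower Bounds.* A deterministic algorithm fails with probability zero or one. Theorems 1 and 2 therefore contain the two impossibility results of [15], with $d\ge KT$ in place of $d\ge T+1$ in the first. Proposition 1 extends the $e^{\Omega(d)}$ bound of [8, 13] to randomized algorithms that succeed almost surely. We do not track its base.

*On Upper Bounds.* Let $T_\star(\gamma)$ be the least $T$ with $P_T^\star\le\gamma$. For $0<\varepsilon\le L/2$, $0<\delta<\Delta/L$, and every $\gamma\in(0,1)$, we have
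$$\frac{L}{3\varepsilon}\ln\frac1\gamma\ \le\ T_{\rm hit}(\gamma)\ \le\ T_{\rm cert}(\gamma)\ \le\ O\!\left(\frac{\Delta L^2}{\delta\varepsilon^3}\right)+\frac{3L}{\varepsilon}\ln\frac1\gamma.$$
The first inequality uses $\ln\frac{1+\eta}{1-\eta}\le3\eta$. The last uses $\tau=1/6$ and $p_{\rm cert}\ge\eta/\sqrt2$.

The other term is addressed by [12, Theorem 3.1]. It concerns zero-respecting first-order algorithms, whose queries are supported on the coordinates of previously seen subgradients. For an absolute constant $c>0$ and $\varepsilon\le c\min\{L,\delta L^2/\Delta,\Delta/\delta\}$, it provides a dimension $d$ and a function in $\mathcal F_d$ on which these algorithms need $c\Delta L^2\delta^{-1}\varepsilon^{-3}$ calls to hit. Such algorithms are general zero-respecting, and $A_\tau$ is one of them. Together with Theorems 2 and 4, this yields the following.

**Proposition 2** *Suppose that $0<\delta<\Delta/L$, $0<\varepsilon\le L/2$, and $\varepsilon\le c\min\{L,\delta L^2/\Delta,\Delta/\delta\}$. For zero-respecting first-order algorithms, the dimension-free complexity of either task at failure probability $\gamma\in(0,1)$ is*
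$$\Theta\left(\frac{\Delta L^2}{\delta\varepsilon^3}+\frac L\varepsilon\ln\frac1\gamma\right).$$

## 4 Proofs

Dividing $f$, $\varepsilon$, and $\Delta$ by $L$, we assume that $L=1$ and $\varepsilon=\eta$. In Sections 4.1 and 4.2, we have $\delta<\Delta$, and $\sigma$ always denotes a number with $0<2\sigma<\Delta-\delta$.

### 4.1 The Construction

#### 4.1.1 Single-Coordinate Staircase

We first record a standard fact about adaptive linear measurements.

**Lemma 1** *For $\boldsymbol c\in\mathbb R^m$ and $t\in[k]$, let $z_t=\langle\boldsymbol q_t,\boldsymbol c\rangle$, where $\boldsymbol q_1,\dots,\boldsymbol q_k$ are orthonormal and $\boldsymbol q_t$ is a measurable function of $z_1,\dots,z_{t-1}$. If $k=m$, then $\boldsymbol c\mapsto\boldsymbol z$ preserves Lebesgue measure. If $\boldsymbol c$ is uniform on the unit sphere, then $(z_1,\dots,z_k)$ has the law of $(c_1,\dots,c_k)$.*

*Proof* Complete $\boldsymbol q_1,\dots,\boldsymbol q_t$ measurably to the rows of an orthogonal matrix $\boldsymbol O_t$, and let $\boldsymbol O_0=\boldsymbol I$. The passage from $\boldsymbol O_t\boldsymbol c$ to $\boldsymbol O_{t+1}\boldsymbol c$ fixes the first $t$ coordinates. It applies to the others an orthogonal map that depends only on the first $t$. Both measures are orthogonally invariant on each such slice, so every passage preserves them. □

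A *probe* consists of a random seed $\omega$ and measurable real functions $s_t=s_t(\omega,y_1,\dots,y_{t-1})$, $t\in[T]$, such that $s_1,\dots,s_T$ are distinct for every pair $(\omega,\boldsymbol y)$ with $\boldsymbol y\in\mathbb R^T$. Running it on $\psi:\mathbb R\to\mathbb R$ means setting $y_t=\psi(s_t)$ successively. We measure sets of pairs by the product of the law of $\omega$ and Lebesgue measure.

Fix $p_0\in(0,1)$. A *staircase* is a nondecreasing, 1-Lipschitz, piecewise linear function $\psi$ with $|\psi(s)-p_0s|\le\sigma$ for all $s$. A pair $(\omega,\boldsymbol y)$ is *regular* if, for all $t,t'\in[T]$,
$$|y_t-p_0s_t|\le\sigma,\qquad|(y_t-p_0s_t)-(y_{t'}-p_0s_{t'})|\le\sigma|s_t-s_{t'}|.$$

**Lemma 2** *Fix a probe and $p_1\in(p_0,1)$. The regular pairs have positive measure. Moreover, let $G$ be a measurable set that contains almost all regular pairs. Then there is a staircase $\psi$ such that the run on $\psi$ satisfies*
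$$\Pr_\omega\big[\psi\text{ is locally constant at each of }s_1,\dots,s_T,\ \text{and }(\omega,\boldsymbol y)\in G\big]\ge(1-p_1)^T.$$

*Proof* Fix $\rho\in(p_0,p_1)$.

*Step 1: Random heights.* Let
$$\boldsymbol m(s):=\big(1,\arctan s,\dots,(\arctan s)^{T-1}\big),\qquad\phi_{\boldsymbol c}(s):=p_0s+\langle\boldsymbol m(s),\boldsymbol c\rangle.$$
Both $\boldsymbol m$ and its derivative are bounded. We can therefore draw $\boldsymbol c\in\mathbb R^T$ from a continuous density $\chi$ whose support is so small that, for all $s$,
$$|\phi_{\boldsymbol c}(s)-p_0s|\le\sigma/2,\qquad|\phi_{\boldsymbol c}'(s)-p_0|\le\min\{\sigma,p_0,\rho-p_0\}.\tag{4}$$
If $\boldsymbol r\in\mathbb R^T$ has distinct entries, the Vandermonde matrix $\boldsymbol V(\boldsymbol r)$ with rows $\boldsymbol m(r_t)$ is invertible. For such $\boldsymbol r$, define the continuous function
$$D(\boldsymbol r,\boldsymbol y):=\frac{\chi\big(\boldsymbol V(\boldsymbol r)^{-1}(\boldsymbol y-p_0\boldsymbol r)\big)}{|\det\boldsymbol V(\boldsymbol r)|}.$$

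Consider any measurable rule $r_t=r_t(y_1,\dots,y_{t-1})$ that always selects distinct points. We claim that the answers $y_t=\phi_{\boldsymbol c}(r_t)$ have joint density $D(\boldsymbol r(\boldsymbol y),\boldsymbol y)$.

Indeed, Gram–Schmidt gives $\boldsymbol m(r_t)=\sum_{j\le t}\ell_{tj}\boldsymbol q_j$ with $\ell_{tt}>0$. With $z_j=\langle\boldsymbol q_j,\boldsymbol c\rangle$, we have
$$y_t=\ell_{tt}z_t+p_0r_t+\sum_{j<t}\ell_{tj}z_j.$$
Here $r_t$, $\boldsymbol q_t$, and the $\ell_{tj}$ depend only on $z_1,\dots,z_{t-1}$. By Lemma 1, $\boldsymbol c\mapsto\boldsymbol z$ preserves Lebesgue measure. Successive one-dimensional affine substitutions give $d\boldsymbol y=\prod_t\ell_{tt}\,d\boldsymbol z=|\det\boldsymbol V|\,d\boldsymbol z$. Since $\boldsymbol c=\boldsymbol V^{-1}(\boldsymbol y-p_0\boldsymbol r)$, the claim follows.

In particular, $\int D(\boldsymbol s(\omega,\boldsymbol y),\boldsymbol y)\,d\boldsymbol y=1$ for every $\omega$. By (4), the integrand vanishes unless $(\omega,\boldsymbol y)$ is regular. Thus the regular pairs have positive measure, and
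$$\mathbb E_\omega\int\mathbf 1_G(\omega,\boldsymbol y)\,D(\boldsymbol s(\omega,\boldsymbol y),\boldsymbol y)\,d\boldsymbol y=1.\tag{5}$$

*Step 2: Random stairs.* Let $0<h\le\sigma/2$. Let $U$ and $U_k$, $k\in\mathbb Z$, be uniform on $[0,1]$, independent of each other and of $(\omega,\boldsymbol c)$. Define
$$R:=\bigcup_{k\in\mathbb Z}\big\{(U+k+\theta)h:\ \theta\in[0,1],\ \theta-U_k\in[0,\rho]+\mathbb Z\big\},\qquad Q(s):=Uh+\frac1\rho\int_{Uh}^s\mathbf 1_R.$$
The closed set $R$ occupies a fraction $\rho$ of each cell of the grid $(U+\mathbb Z)h$. Hence $Q$ fixes the grid points, satisfies $|Q(s)-s|\le h$, and is locally constant outside $R$.

Any $T$ fixed points at mutual distances greater than $h$ almost surely lie in distinct open cells. They therefore all avoid $R$ with probability exactly $(1-\rho)^T$.

By (4), the function $\phi_{\boldsymbol c}\circ Q$ is nondecreasing, 1-Lipschitz, and within $\sigma$ of $s\mapsto p_0s$.

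*Step 3: Comparison.* For fixed $\omega$ and $R$, let $Y$ be the set of all $\boldsymbol y$ such that $(\omega,\boldsymbol y)\in G$, all $s_t(\omega,\boldsymbol y)$ avoid $R$, and the numbers $Q(s_t(\omega,\boldsymbol y))$ are distinct.

Apply Step 1 to the rule $r_t=Q(s_t)$, replacing a repeated point by $1+\max_{j<t}r_j$. No replacement occurs when the answers lie in $Y$. Thus the run on $\phi_{\boldsymbol c}\circ Q$ has its answers in $Y$ with overall probability at least
$$\mathbb E_\omega\int\mathbb E_R\Big[\mathbf 1_Y(\boldsymbol y)\,D\big(Q(\boldsymbol s(\omega,\boldsymbol y)),\boldsymbol y\big)\Big]\,d\boldsymbol y,\tag{6}$$
where $Q$ acts entrywise.

Now fix $(\omega,\boldsymbol y)$. The points $s_t(\omega,\boldsymbol y)$ are distinct and do not depend on $h$. By Step 2 and the continuity of $D$, the inner expectation in (6) converges, as $h\to0$, to
$$(1-\rho)^T\,\mathbf 1_G(\omega,\boldsymbol y)\,D(\boldsymbol s(\omega,\boldsymbol y),\boldsymbol y).$$
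By Fatou's lemma and (5), the quantity (6) exceeds $(1-p_1)^T$ for some $h$. Hence some realization of $(\boldsymbol c,R)$ achieves this probability over $\omega$ alone.

Finally, replace $\phi_{\boldsymbol c}\circ Q$ by its chord on each component of $R$. The result is a staircase, and runs that avoid $R$ are unchanged. □

#### 4.1.2 A "Laminate" and Its Blind Run

Our hard functions are built from
$$F(\boldsymbol x)=B(\boldsymbol x)+\psi(s(\boldsymbol x)),\tag{7}$$
where $B$ is a fixed function, $s$ is linear, and $\psi$ is a staircase. If $\psi$ is locally constant at $s(\boldsymbol x)$, then the germ of $F$ at $\boldsymbol x$ is that of $B$ plus a constant.

Given $B$ and $s$, an algorithm $A$ defines a probe as follows. When $A$ queries $\boldsymbol x^{(t)}$, set $s_t:=s(\boldsymbol x^{(t)})$ if this number is not among $s_1,\dots,s_{t-1}$, and $s_t:=1+\max_{j<t}s_j$ otherwise. Let the *label* $j(t)\le t$ be the index with $s_{j(t)}=s(\boldsymbol x^{(t)})$. Give $A$ the germ of $B+y_{j(t)}$ at $\boldsymbol x^{(t)}$.

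We call this the *blind run* of $A$. It is defined for every pair $(\omega,\boldsymbol y)$. When the probe is run on $\psi$, the constant given to $A$ is $\psi(s(\boldsymbol x^{(t)}))$.

For $B=\langle\boldsymbol g_0,\cdot\rangle$ and $s=\langle\boldsymbol g_1-\boldsymbol g_0,\cdot\rangle$, the function (7) satisfies
$$\partial F(\boldsymbol x)\subseteq[\boldsymbol g_0,\boldsymbol g_1],\qquad\big|F(\boldsymbol x)-\langle(1-p_0)\boldsymbol g_0+p_0\boldsymbol g_1,\boldsymbol x\rangle\big|\le\sigma.\tag{8}$$
The next lemma identifies the best pair of gradients. Part (b) is used for the lower bounds and part (a) for the upper bound.

**Lemma 3** *Let $0<\eta<1/\sqrt2$.*

*(a) If $\boldsymbol g,\boldsymbol g'\in\mathbb B$ both have inner product at least $\eta$ with a unit vector $\boldsymbol v$, then*
$$1-\frac{\langle\boldsymbol g',\boldsymbol g\rangle}{\|\boldsymbol g\|^2}\le\frac1{p_{\rm hit}(\eta)}.$$

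*(b) There are $a,b\in(0,1]$ with $a/(a+b)=p_{\rm hit}(\eta)$ such that, for every unit vector $\boldsymbol w\perp\boldsymbol e_1$, the vectors $a\boldsymbol e_1$ and $-b\boldsymbol e_1+\sqrt{1-b^2}\,\boldsymbol w$ both have inner product $\eta$ with a common unit vector.*

*Proof* Let $\beta:=\arccos\eta\in(\pi/4,\pi/2)$.

For (a), we may assume that $\langle\boldsymbol g',\boldsymbol g\rangle<0$. Let $\theta$ be the angle between $\boldsymbol g$ and $\boldsymbol v$. Then $\theta\le\beta$ and $\|\boldsymbol g\|\ge\eta/\cos\theta$. The angle between $\boldsymbol g$ and $\boldsymbol g'$ is at most $\theta+\beta<\pi$, so
$$-\frac{\langle\boldsymbol g',\boldsymbol g\rangle}{\|\boldsymbol g\|^2}\le-\frac{\cos\theta\cos(\theta+\beta)}{\eta}=\frac{-\cos(2\theta+\beta)-\eta}{2\eta}.$$
On $[0,\beta]$, the right side is largest at $\theta_*:=\min\{\beta,(\pi-\beta)/2\}$. The maximum is $(1-\eta)/(2\eta)$ if $\eta\le1/2$, and $(-\cos3\beta-\eta)/(2\eta)=1-2\eta^2$ otherwise. In both cases, it equals $1/p_{\rm hit}(\eta)-1$.

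For (b), note that $\theta_*+\beta\in(\pi/2,\pi)$. Take $a=\eta/\cos\theta_*$, $b=-\cos(\theta_*+\beta)$, and the unit vector $\cos\theta_*\,\boldsymbol e_1+\sin\theta_*\,\boldsymbol w$. Then $b/a$ is the maximum just computed. □

#### 4.1.3 Excluding Stationary Points

**Lemma 4** *Let $F$ be 1-Lipschitz with $F(\mathbf 0)\le\sigma$. Suppose that all its subgradients have inner product greater than $\eta$ with one unit vector. Then $f:=\max\{F,\sigma-\Delta\}$ belongs to $\mathcal F_d$. If $F(\boldsymbol x)\ge-\sigma$, then $f=F$ near $\boldsymbol x$, and $\boldsymbol x$ is not GAS for $f$.*

*Proof* We have $f(\mathbf 0)\le\sigma$ and $f\ge\sigma-\Delta$, so $f\in\mathcal F_d$. If $F(\boldsymbol x)\ge-\sigma$, then $F\ge-\sigma-\delta>\sigma-\Delta$ on $\mathbb B_\delta(\boldsymbol x)$. Thus $f=F$ on a neighborhood of this ball, and Fact 1 applies. □

### 4.2 Hardness Results

#### 4.2.1 General Zero-Respecting Algorithms

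*Proof (of Theorem 2)* By continuity, choose $\eta'\in(\eta,1/\sqrt2)$ with $p_0:=p_{\rm hit}(\eta')<p$. Take $a,b$ from Lemma 3(b) for $\eta'$, and put
$$\boldsymbol g_0=a\boldsymbol e_1,\qquad\boldsymbol g_1=-b\boldsymbol e_1+\sqrt{1-b^2}\,\boldsymbol e_2.$$
Consider the probe of $A$ for $B=\langle\boldsymbol g_0,\cdot\rangle$ and $s=\langle\boldsymbol g_1-\boldsymbol g_0,\cdot\rangle$. Apply Lemma 2 with $p_1=p$ and $G$ the set of all pairs. It gives a staircase $\psi$ that, with probability at least $(1-p)^T$, is locally constant at every $s(\boldsymbol x^{(t)})$ of the blind run.

Define $F$ by (7) and $f$ by Lemma 4, whose hypotheses follow from (8) and Lemma 3(b). The vector $(1-p_0)\boldsymbol g_0+p_0\boldsymbol g_1$ is a multiple of $\boldsymbol e_2$. Hence $|F(\boldsymbol x)|\le\sigma$ whenever $x_2=0$.

On the event above, we argue by induction on $t$. Suppose that the first $t-1$ answers on $f$ are the blind answers. Coordinate 2 is idle in all of them, so $x_2^{(t)}=0$ almost surely. By Lemma 4, $\boldsymbol x^{(t)}$ is not GAS and $f=F$ near it. The $t$-th answer is therefore the blind answer as well. Thus none of the $T$ queries is GAS. □

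#### 4.2.2 Randomized Algorithms

An unrestricted algorithm can leave the hyperplane $x_2=0$. We replace $\boldsymbol e_2$ by a random direction, about which each blind answer reveals at most one linear measurement.

*Proof (of Theorem 1)* Choose $\eta',p_0,a,b$ as in the previous proof. Fix $p_1\in(p_0,p)$ and $\kappa\in(0,1)$ with $(1-\kappa)\eta'-\kappa>\eta$. Let $\boldsymbol w$ be uniform on the unit sphere of $\boldsymbol e_1^\perp$ and independent of $\omega$. Put
$$\boldsymbol g_0=(1-\kappa)a\boldsymbol e_1,\qquad\boldsymbol g_1=(1-\kappa)\big(-b\boldsymbol e_1+\sqrt{1-b^2}\,\boldsymbol w\big),$$
$$B(\boldsymbol x)=\langle\boldsymbol g_0,\boldsymbol x\rangle+\kappa\|\boldsymbol x\|,\qquad s(\boldsymbol x)=\langle\boldsymbol g_1-\boldsymbol g_0,\boldsymbol x\rangle.$$
The blind run defines a probe with seed $(\omega,\boldsymbol w)$. By Lemma 2, there is a single staircase $\psi$ that is locally constant at all $s(\boldsymbol x^{(t)})$ with probability at least $(1-p_1)^T$. Call this event $E_1$.

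Define $F_{\boldsymbol w}$ by (7). Its subgradients lie in $[\boldsymbol g_0,\boldsymbol g_1]+\kappa\mathbb B$, so Lemma 4 applies by the choice of $\kappa$ and gives $f_{\boldsymbol w}\in\mathcal F_d$. Applying (8) to $F_{\boldsymbol w}-\kappa\|\cdot\|$ yields
$$F_{\boldsymbol w}(\boldsymbol x)\ge\kappa\|\boldsymbol x\|-|\langle\boldsymbol w,\boldsymbol x\rangle|-\sigma.$$
Let $E_2$ be the event that every blind query satisfies $|\langle\boldsymbol w,\boldsymbol x^{(t)}\rangle|\le\kappa\|\boldsymbol x^{(t)}\|$. On $E_1\cap E_2$, Lemma 4 and induction show that the run on $f_{\boldsymbol w}$ is the blind run and contains no GAS point.

To estimate $\Pr[E_2^c]$, fix $\omega$. Since $B$ and $\psi$ do not depend on $\boldsymbol w$, the blind query $\boldsymbol x^{(t)}$ depends on $\boldsymbol w$ only through $\langle\boldsymbol w,\boldsymbol x^{(j)}\rangle$ for $j<t$. Apply Gram–Schmidt to the projections of the queries onto $\boldsymbol e_1^\perp$, inserting a fresh orthogonal direction whenever a projection is dependent. This gives vectors $\boldsymbol q_1,\dots,\boldsymbol q_T$ as in Lemma 1, and $E_2$ holds if $\sum_t\langle\boldsymbol q_t,\boldsymbol w\rangle^2\le\kappa^2$.

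For a uniform unit vector $\boldsymbol c\in\mathbb R^m$, $T<m$, and $\xi>1$, [6, Lemma 2.2] states that
$$\Pr\big[c_1^2+\dots+c_T^2\ge\xi T/m\big]\le(\xi e^{1-\xi})^{T/2}.$$
Take $m=d-1$ and $\xi=\kappa^2m/T\ge\kappa^2(K-1)$. By Lemma 1, a sufficiently large $K=K(\eta,p)$ gives $\Pr[E_2^c]\le(p-p_1)^T$. Therefore,
$$\Pr[E_1\cap E_2]\ge(1-p_1)^T-(p-p_1)^T\ge(1-p)^T.$$
Some fixed $\boldsymbol w$ attains this probability over $\omega$. □

#### 4.2.3 Certifying Algorithms

Fix $a$ with $\eta/\sqrt{1-\eta^2}<a\le1$, and let $p_0:=a/(1+a)$. Choose $\eta'\in(\eta,1)$ and $\kappa\in(0,1)$ such that
$$\alpha:=\eta'/a+\kappa<\sqrt{1-\eta'^2}.$$
Then $\sqrt{1-\alpha^2}>\eta'$, so we can take $\sigma$ small enough that
$$3\sigma\le\sqrt{1-\eta'^2}\sqrt{1-\alpha^2}-\eta'\alpha.\tag{9}$$
We use the blind run with $B(\boldsymbol x)=ax_1$ and $s(\boldsymbol x)=-(1+a)x_1$.

Call a pair $(\omega,\boldsymbol y)$ *thin* if there is a unit vector $\boldsymbol w\perp\boldsymbol e_1$ such that
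$$|\langle\boldsymbol w,\boldsymbol x-\boldsymbol x'\rangle|<\kappa\|\boldsymbol x-\boldsymbol x'\|$$
for all distinct points $\boldsymbol x,\boldsymbol x'$ among its $T$ blind queries. By the spherical cap bound [2, Lemma 2.2], a uniform $\boldsymbol w$ violates any one of these inequalities with probability at most $2e^{-(d-1)\kappa^2/2}$. A union bound shows that
$$\text{every pair is thin if }d\ge2+4\kappa^{-2}\ln T.\tag{10}$$

**Lemma 5** *Let $A$ be any randomized algorithm, and let $S$ be a set of regular thin pairs with positive measure. There are $\boldsymbol y\in\mathbb R^T$ and $\tilde f\in\mathcal F_d$ such that, with positive probability over $\omega$, all of the following hold:*

- *the pair $(\omega,\boldsymbol y)$ lies in $S$;*
- *the first $T$ answers on $\tilde f$ are those of the blind run for $(\omega,\boldsymbol y)$;*
- *none of the first $T$ queries is GAS for $\tilde f$.*

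*Proof* Consider a pair in $S$. Its blind answer at $\boldsymbol x^{(t)}$ has value
$$ax_1^{(t)}+y_{j(t)}=y_{j(t)}-p_0s_{j(t)}.$$
By regularity, these values lie in $[-\sigma,\sigma]$, and any two differ by at most $2\sigma\|\boldsymbol x^{(t)}-\boldsymbol x^{(t')}\|$.

Let $\boldsymbol w$ witness thinness. Choose closed balls $C_t$ with rational centers and radii and with $\boldsymbol x^{(t)}\in\operatorname{int}C_t$, equal for equal queries and disjoint otherwise. Choose also an open box $W\ni\boldsymbol y$ with rational corners. If the balls and the box are small enough, then
$$
\begin{aligned}
|\langle\boldsymbol w,\boldsymbol z-\boldsymbol z'\rangle|&\le\kappa\|\boldsymbol z-\boldsymbol z'\|,\\
\big|(az_1+y'_{j(t)})-(az'_1+y'_{j(t')})\big|&\le3\sigma\|\boldsymbol z-\boldsymbol z'\|
\end{aligned}\tag{11}
$$
whenever $\boldsymbol y'\in W$, $\boldsymbol z\in C_t$, $\boldsymbol z'\in C_{t'}$, and $C_t\ne C_{t'}$.

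Call such a list of balls, labels, and a box a *template*. A pair *fits* the template if it has the same labels, its $t$-th query lies in $\operatorname{int}C_t$ for each $t$, and its answer vector lies in $W$. There are countably many templates, and every pair in $S$ fits one. Hence one template is fitted by a subset of $S$ with positive measure. Fix this template and a vector $\boldsymbol w$ satisfying (11). By Fubini's theorem, there are $\boldsymbol y\in W$ and a set $\Omega'$ of seeds with positive probability such that $(\omega,\boldsymbol y)$ lies in $S$ and fits the template for all $\omega\in\Omega'$.

We now extend the data as in [13]. Put
$$\boldsymbol v:=\frac{\eta'}a\boldsymbol e_1+\sqrt{1-\frac{\eta'^2}{a^2}}\,\boldsymbol w,\qquad\mathcal K:=\{\boldsymbol g\in\mathbb B:\langle\boldsymbol g,\boldsymbol v\rangle\ge\eta'\},\qquad H(\boldsymbol u):=\max_{\boldsymbol g\in\mathcal K}\langle\boldsymbol g,\boldsymbol u\rangle.$$
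Note that $a\boldsymbol e_1\in\mathcal K$.

Let $\boldsymbol u$ be a unit vector with $|\langle\boldsymbol w,\boldsymbol u\rangle|\le\kappa$, so that $|\langle\boldsymbol v,\boldsymbol u\rangle|\le\alpha$. Let $\boldsymbol n$ be the normalized component of $\boldsymbol u$ orthogonal to $\boldsymbol v$. Testing with $\eta'\boldsymbol v+\sqrt{1-\eta'^2}\,\boldsymbol n\in\mathcal K$ and using (9), we obtain $H(\boldsymbol u)\ge3\sigma$.

On $C:=\bigcup_tC_t$, define $F_0(\boldsymbol z):=az_1+y_{j(t)}$ for $\boldsymbol z\in C_t$. This is well defined because equal balls have equal labels. We have $F_0(\boldsymbol z)-F_0(\boldsymbol z')\le H(\boldsymbol z-\boldsymbol z')$ on $C$. Within one ball, this follows from $a\boldsymbol e_1\in\mathcal K$. Between different balls, it follows from (11) and the bound on $H$. Therefore,
$$\tilde F(\boldsymbol x):=\min_{\boldsymbol z\in C}\{F_0(\boldsymbol z)+H(\boldsymbol x-\boldsymbol z)\}$$
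agrees with $F_0$ on $C$.

Subadditivity of $H$ gives $\tilde F(\boldsymbol x)-\tilde F(\boldsymbol x')\le H(\boldsymbol x-\boldsymbol x')$ everywhere. Hence $\tilde F$ is 1-Lipschitz, and all its gradients and Clarke subgradients lie in $\mathcal K$.

For $\omega\in\Omega'$, the germ of $\tilde F$ at each blind query is the blind answer, and $|\tilde F|\le\sigma$ at these queries, which include the origin. Lemma 4 now provides $\tilde f$, and induction on $t$ identifies the run on $\tilde f$ with the blind run. □

*Proof (of Theorem 3)* As $a\downarrow\eta/\sqrt{1-\eta^2}$, we have $a/(1+a)\to p_{\rm cert}$. Choose $a$ so that $p_0<p$, and let $K:=4\kappa^{-2}$.

Let $S$ be the set of regular thin pairs whose blind run stops within $T$ calls. This set is null. Otherwise, Lemma 5 would give a function on which $A$ returns a non-GAS point with positive probability.

Apply Lemma 2 with $p_1=p$ and $G$ the set of regular pairs outside $S$. With the resulting staircase, define
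$$f(\boldsymbol x):=ax_1+\psi\big(-(1+a)x_1\big).$$
Its slopes lie in $[-1,a]$ and $|f|\le\sigma$, so $f\in\mathcal F_d$. With probability at least $(1-p)^T$, the run on $f$ is the blind run of a pair in $G$.

If $d\ge2+K\ln T$, this pair is thin by (10). If $A$ is general zero-respecting and $d\ge2$, it is almost surely thin with $\boldsymbol w=\boldsymbol e_2$, since $f$ does not depend on $x_2$. In either case, the pair is regular, thin, and outside $S$. Hence $A$ has not stopped. □

*Proof (of Proposition 1)* Take $a=1$ and $K=4\kappa^{-2}$. The regular pairs have positive measure by Lemma 2 and are thin by (10). Apply Lemma 5 to the set of all regular pairs. □

### 4.3 The Matching Algorithm

The algorithm follows the scheme of Zhang et al. [19], with two changes. Uninformative samples are discarded, so each costs only one call. In addition, a failed descent step enters the stopping test.

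The algorithm $A_\tau$ maintains a center $\boldsymbol x$ and a vector $\boldsymbol g\in\partial_\delta f(\boldsymbol x)$. Whenever a subgradient is to be chosen, it takes the eligible one of least norm.

0. Query $\boldsymbol x=\mathbf 0$ and choose $\boldsymbol g\in\partial f(\mathbf 0)$.
1. Put $a=\|\boldsymbol g\|$. If $a\le\eta$, return $\boldsymbol x$. Otherwise, put $\boldsymbol u=\boldsymbol g/a$ and query $\boldsymbol x'=\boldsymbol x-\delta\boldsymbol u$. If $f(\boldsymbol x')<f(\boldsymbol x)-\tau\eta\delta$, move the center to $\boldsymbol x'$, choose $\boldsymbol g\in\partial f(\boldsymbol x')$, and repeat Step 1.
2. If $(1+\tau)a^2\le\eta^2(1+a^2)$, return $\boldsymbol x$.
3. Query a uniformly random *sample* $\boldsymbol z\in[\boldsymbol x,\boldsymbol x']$. Choose $\boldsymbol g'\in\partial f(\boldsymbol z)$ minimizing $\langle\boldsymbol g',\boldsymbol u\rangle$, and put $Z:=1-\langle\boldsymbol g',\boldsymbol u\rangle/a$. If $Z\le\tau$, repeat Step 3. Otherwise, *update* $\boldsymbol g$ to the shortest vector in $[\boldsymbol g,\boldsymbol g']$ and go to Step 1.

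Every query lies in the span of earlier subgradients. Since subgradients vanish in idle coordinates, $A_\tau$ is general zero-respecting.

**Lemma 6** *The algorithm returns only GAS points. Moreover, each sample has the following properties.*

*(a) Conditionally on the past, $\mathbb E Z\ge1-\tau$.*

*(b) We have $Z\le1/\big((1-\tau)p_{\rm cert}\big)$. If the center is not GAS, then $Z\le1/p_{\rm hit}$.*

*(c) An update that leaves $\boldsymbol g$ nonzero increases $\|\boldsymbol g\|^{-2}$ by at least $Z^2/4$.*

*Proof* A return in Step 1 is correct by definition. When Step 2 is reached, (3) shows that the mean of $\min_{\boldsymbol g'\in\partial f(\boldsymbol z)}\langle\boldsymbol g',\boldsymbol u\rangle$ over $\boldsymbol z\in[\boldsymbol x,\boldsymbol x']$ is at most $\tau\eta$. Since $a>\eta$, this proves (a).

It also shows that some $\boldsymbol g'\in\partial_\delta f(\boldsymbol x)$ satisfies $\langle\boldsymbol g',\boldsymbol u\rangle\le\tau$. For this vector,
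$$\left\|\frac{\boldsymbol g+a^2\boldsymbol g'}{1+a^2}\right\|^2\le\frac{a^2+2\tau a^3+a^4}{(1+a^2)^2}\le\frac{(1+\tau)a^2}{1+a^2}.$$
Thus a return in Step 2 is correct.

In Step 3, the number $r:=a/\sqrt{1+a^2}$ exceeds $\eta/\sqrt{1+\tau}$, and hence exceeds $r_0:=(1-\tau)\eta$. The function $r\mapsto r+\sqrt{1-r^2}$ increases on $[0,1/\sqrt2]$. Therefore,
$$\frac a{1+a}=\frac{r}{r+\sqrt{1-r^2}}\ge\frac{r_0}{r_0+\sqrt{1-r_0^2}}\ge(1-\tau)p_{\rm cert}.$$
As $Z\le1+1/a$, the first part of (b) follows. The second part is Lemma 3(a) combined with Fact 1.

For (c), we have $0<aZ\le2$, so $\theta:=a^2Z/4$ lies in $[0,1]$. Then
$$\|\boldsymbol g+\theta(\boldsymbol g'-\boldsymbol g)\|^2\le a^2-2\theta a^2Z+4\theta^2=a^2(1-a^2Z^2/4).$$
Taking reciprocals proves (c). □

Updates may be rare, but then (a) forces them to be large, and (c) rewards their size quadratically. The following argument makes this trade-off precise.

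*Proof (of Theorem 4)* There are at most $M:=1+\Delta/(\tau\eta\delta)$ centers. Let $Z_i$ be the value of $Z$ for the $i$-th sample, and let $I_i:=\mathbf 1[Z_i>\tau]$.

By Lemma 6(c), the updates at one center that leave $\|\boldsymbol g\|>\eta$ contribute at most $4/\eta^2$ to $\sum_iI_iZ_i^2$. There is at most one other update in the whole run, and it has $Z_i\le2/\eta$. Hence, on every run,
$$\sum_iI_iZ_i^2\le8M/\eta^2.\tag{12}$$

Fix $\star\in\{{\rm hit},{\rm cert}\}$. Define *success* as reaching a GAS center if $\star={\rm hit}$, and as stopping if $\star={\rm cert}$. Let $\nu\le\infty$ be the number of samples drawn before success. The event $\{\nu\ge i\}$ is determined before the $i$-th sample. Put
$$\bar p:=(1-\tau)p_\star,\qquad\lambda:=-\ln\big(1-(1-2\tau)\bar p\big)\ge\bar p/2,\qquad\mu:=2\lambda/\tau^2.$$
By Lemma 6(b), $Z_i\le1/\bar p$ for $i\le\nu$.

For $\tau<z\le1/\bar p$, we have $1-\bar p(z-\tau)\ge\tau/z$. Using $-\ln(1-x)\le x/(1-x)$, we obtain
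$$-\ln\big(1-\bar p(z-\tau)\big)\le\frac{\bar pz^2}{\tau}\le\frac{\lambda z^2}{\tau^2}\le\mu z^2-\lambda.$$
Consequently, for $i\le\nu$,
$$\exp\big(\lambda(1+I_i)-\mu I_iZ_i^2\big)\le e^\lambda\big(1-\bar p(Z_i-\tau)_+\big).$$
By Lemma 6(a), the right side has conditional expectation at most $e^\lambda(1-(1-2\tau)\bar p)=1$. Let $X:=\sum_{i\le\min\{\nu,T\}}(1+I_i)$. Iterated conditioning and (12) give
$$\mathbb E\,e^{\lambda X}\le\exp\big(16\lambda M/(\tau^2\eta^2)\big).\tag{13}$$

The algorithm makes one initial call and one call per sample. In Step 1, it makes at most one call per center and one per update. If $\nu<T$, success therefore takes at most $1+M+X\le2M+X$ calls. If $\nu\ge T$, then $X\ge T$. In both cases, failure to succeed within $T$ calls implies that $X\ge T-2M$.

Since $2M+16M/(\tau^2\eta^2)\le N$, Markov's inequality and (13) yield
$$P_T^\star(A_\tau,f)\le e^{-\lambda(T-N)}\le\big(1-(1-3\tau)p_\star\big)^{T-N}.\qquad□$$

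## 5 Concluding Remarks

For $0<\varepsilon<L/\sqrt2$ and $0<\delta<\Delta/L$, we determined the dimension-free error exponents of hitting and certifying GAS points. The impossibility theorems of [15] are the case of zero failure probability, and Theorem 4 shows that the exponents in their randomized extensions cannot be improved.

Two questions remain. First, an algorithm may be required to return a point after $T$ calls but be allowed to err. Its optimal error probability lies between $P^{\rm hit}_{T+1}$ and $P^{\rm cert}_T$, and we do not know the exact exponent. Second, for unrestricted algorithms in dimensions with $\log T\ll d\ll T$, Proposition 1 shows that hitting can fail but gives no rate.
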